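# The Minimax Regret of Sequential Fault-Intolerant Process Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Sequential Fault-Intolerant Process Planning* (SFIPP), a planner repeatedly chooses one of $k$ actions at each of $m$ stages and is rewarded only if no stage fails. The stages are grouped into $\ell$ known types, and stages of one type share an optimal action. The unrestricted problem is the case $\ell=m$. We show that, over instances with optimal success probability $v$, the minimax regret in $T$ rounds is
$$\Theta\Big(\min\Big\{Tv,\ \sqrt{\ell kT\,v(1-v)}+\ell k\Big\}\Big).$$
The constants are universal, and the result holds for every horizon and every arrangement of the types. In particular, the rate has no logarithmic factor and does not depend on the number of stages. A single algorithm attains it without knowing $T$ or $v$, and has logarithmic regret when optimal actions are unique.

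## 1 Introduction

A chemical synthesis or an assembly line produces nothing of value unless every step works. Kaczmarczyk, Choo, Boehmer, Tambe and Xu [KCB+25] introduced SFIPP to model learning in such processes. Action $i$ passes stage $s$ with an unknown probability $p_{s,i}$, and the planner observes only where each attempt stops.

Their main theorem for probabilistic processes bounds the regret by the sum of $m$ single-stage bandit regrets. With a minimax-optimal bandit algorithm, this is $O(m\sqrt{kT})$ in the worst case. They also propose collapsing the stages of each type, which leaves a sum of $\ell$ bandit regrets.

These sums ignore two features of the process. A round contains at most one failure, however many stages it has. Also, a mistake matters only if the later stages would have succeeded. We use both features to determine the optimal regret.

### 1.1 Our Contributions

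Write
$$\Psi=\min\Big\{Tv,\ \sqrt{\ell kT\,v(1-v)}+\ell k\Big\}.$$

1. We give an algorithm with regret $O(\Psi)$ (Theorem 2). Types may be interleaved arbitrarily, and stages of one type may have different success probabilities. The best general bound we know of, $\tilde O(\sqrt{mkTv(1-v)}+mk)$, comes from reinforcement learning [ZZD23]. We replace $m$ by $\ell$ and remove every logarithm.
2. The same algorithm has a logarithmic gap-dependent bound, with one term per type and action. The main theorem of [KCB+25], used with UCB, has one term per stage and action.
3. We prove an $\Omega(\Psi)$ lower bound for every assignment of types and all $k$, $T$ and $v$ (Theorem 7). Over all $v$, the minimax regret is therefore $\Theta(\min\{T,\sqrt{\ell kT}\})$.

The main new ingredient is a scouting procedure. At a total cost of $O(\ell k)$ regret, it cuts the process into intervals on which the unknown value of the remaining stages is roughly constant.

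**Outline of paper.** Section 2 defines the problem and discusses earlier work. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. The analysis of the bandit subroutine is in Appendix A.

**Notation.** We use $[n]=\{1,\dots,n\}$ and $[a,b)=\{a,\dots,b-1\}$. The relation $X\lesssim Y$ means $X\le CY$ for a universal constant $C$, and $\tilde O$ hides logarithmic factors. We do not optimize constants.

## 2 Formalizing SFIPP with Stage Types

An instance is an unknown matrix $\mathbf P=(p_{s,i})\in[0,1]^{m\times k}$, where $k\ge2$. In each round the planner goes through the stages in order. Action $i$ succeeds at stage $s$ with probability $p_{s,i}$, independently of the past. The round ends at the first failure, and the planner sees where it occurred. A round without a failure is *successful*, and we say that it *reaches* stage $m+1$.

Define
$$p_s^*=\max_i p_{s,i},\qquad \Delta_{s,i}=p^*_s-p_{s,i},\qquad V_s=\prod_{u=s}^m p_u^*,\qquad v=V_1 .$$
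Thus $v=V_1\le V_2\le\dots\le V_{m+1}=1$. The expected regret is
$$R_T=Tv-\mathbb E[\text{number of successful rounds among the first }T].$$
Clearly $R_T\le Tv$, so we assume $v>0$ throughout.

The planner knows a surjective *type map* $f:[m]\to[\ell]$. We call $\mathbf P$ *consistent* with $f$ if, for every type $j$, some action $i_j^*$ is optimal at all stages in $f^{-1}(j)$. Ties are allowed, and different types may have the same optimal action. Every matrix is consistent with the identity map.

**Example 1.** Interleaved types censor one another's feedback. Consider three stages of types $1,2,1$, and suppose the chosen actions succeed with probabilities $p_1,p_2,p_3$. A failure at stage 2 hides whether both stages of type 1 would have passed. Among the rounds in which this is observed, both pass with probability
$$\frac{p_1p_2p_3}{1-p_1+p_1p_2}.$$
This generally differs from $p_1p_3$, and it depends on the action used for type 2.

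### 2.1 Connections to Prior Work

**Staged and collapsed bandits.** Besides their per-stage algorithm, [KCB+25] give two algorithms for known types. The analysis of the first treats a type as a Bernoulli bandit whose means are products over its stages. This describes the feedback when each type is an interval of stages, but not in general (Example 1). With the variance-adaptive subroutine of [QJZ23], their bound gives $\tilde O(\sqrt{\ell kT\ln(1/v)}+\ell k)$, which lacks the factor $\sqrt v$. Their second, fine-grained algorithm queries one bandit per type at every stage, and is analyzed when stages of one type have identical rows. Our *teams* in Section 3 use this second design.

**Cascading bandits.** SFIPP without types is a conjunctive combinatorial cascading bandit [KWAS15] on $mk$ items. The importance of variance in cascading models was shown in [VSSS22, LZW+22]. The results of [LZW+22] give regret $\tilde O(\sqrt{mkT})$ for SFIPP.

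**Reinforcement learning.** SFIPP is an MDP with $O(m)$ states and two successors per action. The variance-dependent theorem of [ZZD23] then yields $\tilde O(\sqrt{mkTv(1-v)}+mk)$. So for $\ell=m$ our gain is the removal of the logarithms, which cannot be done for general tabular MDPs [Che26]. For $\ell<m$ the gain can be polynomial. Take $k=2$, $\ell=T^{1/4}$, $m=T^{1/2}$ and $v=T^{-1/2}$. None of the bounds above improves on the trivial $Tv=T^{1/2}$, whereas $\Psi=\Theta(T^{3/8})$.

**First-order bandit bounds.** Our subroutine uses the Tsallis regularizer [AB09], the self-bounding analysis of [ZS21], and the suspension of unlikely actions from [AAGO06]. Small-loss bounds with a logarithm-free leading term appear in [BS20]. Zhang [Zha26] obtains minimax-optimal first-order regret together with best-of-both-worlds guarantees. We claim no novelty for single-bandit small-loss bounds. We include a proof because we need a version that can count either failures or successes, under adaptively scheduled calls.

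## 3 Optimal Regret for Arbitrary Stage Types

**Theorem 2.** *The algorithm ScoutThenSplit (Algorithm 2) takes only $k$ and $f$ as input. For every $\mathbf P$ consistent with $f$ and every $T\ge1$, it satisfies*
$$R_T\lesssim\min\Big\{Tv,\ \sqrt{\ell kT\,v(1-v)}+\ell k\Big\}.$$
*Suppose in addition that $\delta_{j,i}:=\min_{s\in f^{-1}(j)}\Delta_{s,i}>0$ for all $j$ and all $i\ne i^*_j$. Then*
$$R_T\lesssim H\ln(1+T),\qquad\text{where }H=\sum_{j=1}^{\ell}\sum_{i\neq i_j^*}\frac1{\delta_{j,i}} .$$

We first express the regret as a weighted sum of gaps. We then build learners for an interval and for a single stage, and finally show how to choose the intervals.

### 3.1 The Cost of a Visit

A *visit* is one execution of a stage. A visit to stage $s$ with action $i$ has *gap* $\Delta_{s,i}$ and *cost* $V_{s+1}\Delta_{s,i}$. The next lemma is a special case of the performance difference identity [KL02].

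**Lemma 3.** *Let $a\le b\le m+1$, and condition on the history at a moment when a round reaches stage $a$.*

1. *The round reaches $b$ with probability at most $V_a/V_b$.*
2. *It fails in $[a,b)$ with probability at most $1-V_a/V_b$ plus the expected total gap of its visits to $[a,b)$.*
3. *The expected total cost of its remaining visits is $V_a$ minus its probability of success.*

*In particular, $R_T$ is the expected total cost of all visits.*

*Proof.* While a round continues, the planner learns only that it has not failed yet. We may therefore draw its actions in advance and condition on them. Let $p_s$ be the success probability of the action at stage $s$. Telescoping gives
$$\frac{V_a}{V_b}-\prod_{s=a}^{b-1}p_s=\sum_{s=a}^{b-1}\Big(\prod_{u=a}^{s-1}p_u\Big)(p_s^*-p_s)\frac{V_{s+1}}{V_b}.$$
The product in parentheses is the probability of visiting $s$. Part 1 holds because the right side is nonnegative. Part 2 holds because $V_{s+1}\le V_b$. Part 3 is the case $b=m+1$. ∎

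### 3.2 Learning an Interval and Learning a Stage

Our subroutine has a sign $\sigma$. The *failure learner* has $\sigma=+1$ and treats each failure as a *signal*. The *success learner* has $\sigma=-1$ and treats each success as a signal. A learner changes its state only when it receives a signal.

> **Algorithm 1: SignalLearner($\sigma$).**
> Start with $n=0$ and $L=0\in\mathbb R^k$. At each call:
>
> 1. Set $\eta=\eta_n=(n+3600k)^{-1/2}$ and $\gamma=400\eta^2$.
> 2. Let $y$ minimize $\langle y,L\rangle-\frac2\eta\sum_i\sqrt{y_i}$ over probability vectors.
> 3. Set $w_i=y_i\mathbf 1[y_i\ge\gamma]$ if $\sigma=+1$, and $w_i=\max\{y_i,\gamma\}$ if $\sigma=-1$.
> 4. Set $W=\sum_iw_i$ and $x=w/W$. Play an action $I\sim x$.
> 5. If the outcome is a signal, add $\sigma/x_I$ to $L_I$ and add $1$ to $n$.

**Lemma 4.** *Suppose Algorithm 1 is called a bounded number of times. Whether it is called, and the success probabilities at each call, may depend on the past. Assume that one fixed action $\star$ is optimal at every call. Let $N$ be the number of signals, and let $G$ be the expected total gap of the actions played. Then*
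$$G\le 240k+84\sqrt{k\,\mathbb EN}.$$
*If each $i\neq\star$ has gap at least $\delta_i\in(0,1]$ at every call, and $N\le T$ with $T\ge 1$, then also $G\lesssim\ln(1+T)\sum_{i\ne\star}1/\delta_i$.*

The proof is in Appendix A. We combine these learners in two ways.

- A **team** on an interval $[a,b)$ has one failure learner per type. Learner $f(s)$ handles every visit to a stage $s\in[a,b)$.
- A **pair** on a single stage has one failure learner and one success learner. The failure learner starts. The active learner handles all visits until it receives a signal, and then the other takes over.

**Lemma 5.** *Let $G$ be the expected total gap of a team or pair, and suppose that the expected number of rounds entering it is at most $n$.*

1. *For a team on $[a,b)$ that sees $N$ failures,*
$$G\le240\ell k+84\sqrt{\ell k\,\mathbb EN}\qquad\text{and}\qquad G\lesssim \ell k+\sqrt{\ell kn(1-V_a/V_b)} .$$
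2. *For a pair on stage $s$, we have $G\lesssim k+\sqrt{kn\,p_s^*(1-p_s^*)}$.*
3. *Under the gap assumption of Theorem 2, both satisfy $G\lesssim H\ln(1+T)$ over $T$ rounds.*

*Proof.* We use the fact that $G\le\alpha+\sqrt{\beta G}$ implies $G\le2\alpha+\beta$.

For a team, consistency lets us apply Lemma 4 to learner $j$ with $\star=i_j^*$. The signal counts of the learners sum to $N$, so Cauchy–Schwarz gives the first inequality. Lemma 3(2) gives $\mathbb EN\le n(1-V_a/V_b)+G$, and the second inequality follows.

For a pair, the two signal counts differ by at most one. One is at most the number of successes, whose mean is at most $np_s^*$. The other is at most the number of failures, whose mean is at most $n(1-p_s^*)+G$. Hence each count has mean at most
$$1+G+n\min\{p_s^*,1-p_s^*\}\le1+G+2np_s^*(1-p_s^*).$$
Applying Lemma 4 to both learners proves part 2.

Each learner receives at most one signal per round, so part 3 follows from the second bound of Lemma 4. ∎

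A single team on all stages already has regret at most $240\ell k+84\sqrt{\ell kT}$. This bound does not shrink with $v$, because the team treats frequent early failures and rare late failures alike. We therefore want a separate team for each scale of the unknown values $V_s$.

### 3.3 Finding the Intervals

The *stopping point* of a round is the stage where it fails, or $m+1$ if it succeeds. Our algorithm repeatedly cuts at a median stopping point. The median stage may have a very small success probability, so it receives its own pair.

> **Algorithm 2: ScoutThenSplit.**
> Set $B=10^6\ell k$ and $a=1$. While $a\le m$, run the following *phase*:
>
> 1. Place a fresh team, the *scouts*, on $[a,m+1)$. Stages before $a$ are handled by their permanent learners.
> 2. Play until $B$ rounds of this phase have reached $a$. Call their portions from stage $a$ onward the *scouting runs*.
> 3. Let $b$ be the $(B/2)$-th largest stopping point of these runs. Discard the scouts.
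> 4. Place a fresh permanent team on $[a,b)$. If $b\le m$, place a fresh permanent pair on stage $b$.
> 5. Set $a\leftarrow b+1$.
>
> After the last phase, continue with the permanent learners.

Write $a_r,b_r$ for the values of $a,b$ in phase $r$. There are at most $m$ phases.

For the analysis, give each phase its own independent source of randomness, which generates the scouts' actions and their outcomes. Visits handled by permanent learners use a separate source. The $B$ scouting runs of phase $r$ are then determined by $a_r$ and the source of that phase. The permanent learners affect only the rounds in which these runs occur.

Consequently, the whole sequence $(a_r,b_r)$ is a function of the scouting sources. This defines it even for phases that do not start or finish by round $T$. Sums over $r$ below range over this whole sequence.

**Lemma 6.** *Conditionally on the scouting runs of earlier phases, the expectation of $V_{b_r}$ is at most $6V_{a_r}$. Moreover,*
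$$\mathbb E\sum_r\sqrt{V_{a_r}}\le30 .$$

*Proof.* Fix a phase, condition on the earlier scouting runs, and drop the index $r$. Note that $b\ge s$ exactly when at least $B/2$ scouting runs reach $s$.

*The cut is rarely too late.* Fix $z>1$, and let $s\le m+1$ be the first index with $V_s>zV_a$. If there is no such index, then $V_b>zV_a$ is impossible. Otherwise let $X$ count the runs that reach $s$. By Lemma 3(1), each run does so with conditional probability at most $1/z$. Thus $\mathbb E[X(X-1)]\le B(B-1)/z^2$, and
$$\Pr[V_b>zV_a]=\Pr[X\ge B/2]\le\frac{B(B-1)}{z^2\,(B/2)(B/2-1)}\le\frac5{z^2}.$$
Integrating gives $\mathbb E[V_b/V_a]\le1+\int_1^\infty5z^{-2}\,dz=6$.

*The cut often makes progress.* Now let $s\le m+1$ be the largest index with $V_s\le\frac43V_a$. The scouts see at most $B$ failures. By Lemma 5(1), their expected total gap is at most
$$240\ell k+84\sqrt{\ell kB}\le B/8 .$$
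By Lemma 3(2), the expected number of runs failing in $[a,s)$ is therefore at most $B/4+B/8$. The event $b<s$ requires more than $B/2$ such failures, so Markov's inequality gives $\Pr[b<s]\le3/4$. Hence, with probability at least $1/4$, either this is the last phase or $V_{b+1}>\frac43V_a$.

*Summing over scales.* For an integer $h\ge0$, consider the phases with $(3/4)^{h+1}<V_{a_r}\le(3/4)^h$. The sequence $V_{a_r}$ is nondecreasing. So each such phase is the last one in this range with conditional probability at least $1/4$, and their expected number is at most $4$. It follows that
$$\mathbb E\sum_r\sqrt{V_{a_r}}\le4\sum_{h\ge0}(3/4)^{h/2}\le30 .\qquad∎$$

*Proof of Theorem 2.* Let $D=\ell k+\sqrt{\ell kTv(1-v)}$. Since $R_T\le Tv$, the first claim reduces to $R_T\lesssim D$. By Lemma 3, it suffices to bound the expected costs of the scouts, the permanent teams and the pairs.

*Scouts.* Costs are nonnegative, so we may charge all $B$ runs of every phase, including those after round $T$. By Lemma 3(3) and Lemma 6, their expected cost is at most
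$$B\,\mathbb E\sum_rV_{a_r}\le30B\lesssim\ell k .$$

Now condition on all the scouting sources. This fixes the intervals and leaves the outcomes of permanent learners with their original distributions. Once a permanent team or pair exists, every stage before it is also handled by permanent learners. Lemmas 3(1), 3(2) and 5 therefore still apply to these stages. In particular, a permanent team or pair starting at stage $s$ is entered at most $Tv/V_s$ times in conditional expectation.

*Teams.* Every visit to $[a,b)$ costs at most $V_b$ times its gap. Also $V_a/V_b\ge v$. By Lemma 5(1), the conditional expected cost of the team on $[a,b)$ is
$$\lesssim V_b\Big(\ell k+\sqrt{\ell k\,\frac{Tv}{V_a}(1-v)}\Big)\le D\,\frac{V_b}{\sqrt{V_a}} .$$

*Pairs.* We have $V_b=p_b^*V_{b+1}$ and $p_b^*\ge v$. By Lemma 5(2), the conditional expected cost of the pair on $b$ is
$$\lesssim V_{b+1}\Big(k+\sqrt{k\,\frac{Tv}{V_b}\,p_b^*(1-p_b^*)}\Big)=kV_{b+1}+\sqrt{kTv(1-p_b^*)V_{b+1}}\le D\sqrt{V_{b+1}} .$$

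*Total.* Except in the last phase, $b_r+1=a_{r+1}$. Lemma 6 thus gives
$$\mathbb E\Big[\sum_r\frac{V_{b_r}}{\sqrt{V_{a_r}}}+\sum_{r:\,b_r\le m}\sqrt{V_{b_r+1}}\Big]\le6\cdot30+31. \tag{1}$$
This proves $R_T\lesssim D$.

For the second claim, use Lemma 5(3). Up to a constant, the team and the pair of phase $r$ cost at most $V_{b_r}H\ln(1+T)$ and $V_{b_r+1}H\ln(1+T)$. The weights $V_{b_r}$ and $V_{b_r+1}$ are at most the corresponding terms of (1). The cost of the scouts is absorbed because $\ell k\le2H$. ∎

## 4 A Matching Lower Bound

**Theorem 7.** *Fix a type map $f:[m]\to[\ell]$, integers $k\ge2$ and $T\ge1$, and $v\in(0,1]$. For every algorithm, even one that knows $T$ and $v$, there is a matrix consistent with $f$, with optimal success probability $v$, on which*
$$R_T\gtrsim\min\Big\{Tv,\ \sqrt{\ell kT\,v(1-v)}+\ell k\Big\}.$$

Select one stage of each type, and let all actions succeed surely at the other stages. Any choice of the selected rows is then consistent with $f$. The other stages reveal nothing and cost nothing, so we may assume that $m=\ell$ and $f$ is the identity.

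We first treat instances with a large optimal success probability, using the change-of-measure argument of [ACFS02] at each stage.

**Lemma 8.** *Let $u\in[3/4,1]$, $p=u^{1/\ell}$ and $q=1-p$. For an integer $n_0\ge1$, set*
$$\varepsilon=\min\Big\{p,\ \frac18\max\Big\{\frac k{n_0},\sqrt{\frac{kpq}{n_0}}\Big\}\Big\}.$$
*For $\theta\in[k]^\ell$, let $\mathbf Q^\theta$ have entry $p$ at each position $(s,\theta_s)$ and $p-\varepsilon$ elsewhere. For every algorithm and every $n\le n_0$, the $n$-round regret $\rho$, averaged over uniform $\theta$, satisfies*
$$\rho\ge\tfrac3{64}\,n\min\{1,\ell\varepsilon\}.$$

*Proof.* Let $N_{s,i}$ count the visits to stage $s$ with action $i$, so $\sum_iN_{s,i}\le n$. Fix $s$ and all coordinates of $\theta$ other than $\theta_s$. Let $\mathbb P_i$ be the law of the history when $\theta_s=i$. Let $\mathbb P_0$ be its law when row $s$ is constantly $p-\varepsilon$. Write $d_i$ for the total variation distance between $\mathbb P_0$ and $\mathbb P_i$.

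Couple the two processes with common randomness. They can first differ only at a visit to $(s,i)$, and each such visit separates them with probability $\varepsilon$. Hence $d_i\le\varepsilon\,\mathbb E_0N_{s,i}$.

If $q>0$, then the Bernoulli divergence satisfies $\mathrm{kl}(p-\varepsilon,p)\le\varepsilon^2/(pq)$. Pinsker's inequality and the chain rule give $d_i\le\varepsilon\sqrt{\mathbb E_0N_{s,i}/(pq)}$.

The average of $d_i$ over $i$ is thus at most $\varepsilon n/k$, and at most $\varepsilon\sqrt{n/(kpq)}$ when $q>0$. By the choice of $\varepsilon$, one of these bounds is at most $1/8$. Since $\mathbb E_iN_{s,i}\le\mathbb E_0N_{s,i}+nd_i$, averaging over $\theta$ gives
$$\mathbb EN_{s,\theta_s}\le\frac nk+\frac n8\le\frac{5n}8 .$$

Every successful round visits stage $s$, so $\mathbb E\sum_iN_{s,i}\ge nu-\rho\ge3n/4-\rho$. Each stage therefore has at least $n/8-\rho$ suboptimal visits in expectation. Each of them costs at least $3\varepsilon/4$, and Lemma 3 yields
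$$\rho\ge\tfrac34\,\ell\varepsilon\,(n/8-\rho).$$
Either $\rho\ge n/16$, or this inequality gives $\rho\ge\frac3{64}\ell\varepsilon n$. ∎

*Proof of Theorem 7.* Set
$$u=\max\{v,3/4\},\qquad\lambda=v/u,\qquad\tau=\lambda T\ge Tv,\qquad n_0=\lceil\tau\rceil .$$
Obtain $\mathbf P^\theta$ from $\mathbf Q^\theta$ by multiplying its first row by $\lambda$. Its optimal success probability is $\lambda u=v$.

A round on $\mathbf P^\theta$ can be simulated by tossing an independent coin with heads probability $\lambda$. On tails, stage 1 fails. On heads, the round is played on $\mathbf Q^\theta$. Let $K\sim\mathrm{Bin}(T,\lambda)$ count the heads. Then
$$R_T=\mathbb E[Ku-\text{number of successes}].$$

Conditionally on the coins, the planner is a $K$-round algorithm for $\mathbf Q^\theta$. Regret is nondecreasing in the horizon, so Lemma 8 shows that the average of $R_T$ over $\theta$ is at least
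$$\tfrac3{64}\min\{1,\ell\varepsilon\}\;\mathbb E\min\{K,n_0\}.$$
Every integer $K\ge0$ satisfies $\min\{K,n_0\}\ge K-K(K-1)/(2n_0)$. Therefore $\mathbb E\min\{K,n_0\}\ge\tau-\tau^2/(2n_0)\ge\tau/2$, and some $\theta$ has $R_T\gtrsim\min\{\tau,\tau\ell\varepsilon\}$.

If $\tau\le1$ or $\varepsilon=p$, then $\varepsilon\ge1/4$, and so $R_T\gtrsim\tau\ge Tv$. Otherwise $n_0\le2\tau$. Using $p\ge3/4$ and $\ell q\ge1-u\ge(1-v)/4$, we obtain
$$\tau\ell\varepsilon\ge\frac18\max\Big\{\frac{\ell k}2,\ \sqrt{\frac{\ell k\tau\,p\,\ell q}{2}}\Big\}\gtrsim\ell k+\sqrt{\ell kTv(1-v)} .\qquad∎$$

## 5 Conclusions

Theorems 2 and 7 determine the minimax regret of SFIPP up to universal constants. The type map affects the rate only through the number of types, and knowing $T$ or $v$ gains at most a constant factor. At $v=1$ the rate is $\Theta(\min\{T,\ell k\})$. Up to constants, this extends the worst case of the deterministic result of [KCB+25] to typed stages and to suboptimal actions with random outcomes.

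Our constants are large, and we have not evaluated the algorithm empirically. We also do not claim that the gap-dependent bound is optimal on each instance. Finding the instance-optimal regret for interleaved types is a natural next question.

## A Deferred Proofs

*Proof of Lemma 4.* At a given call, let $\mu_i$ be the probability that action $i$ produces a signal. Its gap is $\Delta_i=\sigma(\mu_i-\mu_\star)\ge0$. Put
$$\bar\mu=\langle x,\mu\rangle,\qquad g=\langle x,\Delta\rangle=\sigma(\bar\mu-\mu_\star),\qquad A=\sum_{i\ne\star}\sqrt{x_i},\qquad Y=\sum_{i\ne\star}\sqrt{y_i}.$$
Then $G=\mathbb E\sum_{\text{calls}}g$, which is finite.

The choice of parameters gives $\eta A\le\eta\sqrt k\le1/60$ and $|W-1|\le k\gamma\le1/9$. If $x_i>0$, then $w_i\ge\max\{y_i,\gamma\}$. If $x_i=0$, then $y_i<\gamma$. Consequently,
$$x_i>0\ \Longrightarrow\ y_i\le\tfrac{10}9x_i\ \text{ and }\ \sqrt{x_i}\ge18\eta;\qquad\qquad Y\le\tfrac54A+20k\eta. \tag{2}$$

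**Step 1: a pathwise inequality.** Number the signals $n=0,\dots,N-1$. Let $L^n,y^n,Y_n$ be the values of $L,y,Y$ just before signal $n$. Let $c^n=\sigma e_I/x_I=L^{n+1}-L^n$, where $e_i$ is the $i$-th unit vector. With $h(z)=\sum_i\sqrt{z_i}-1$, define
$$F_n(L)=\min_z\Big\{\langle z,L\rangle-\frac{2h(z)}{\eta_n}\Big\},\qquad S_n=\langle y^n,c^n\rangle+F_n(L^n)-F_n(L^{n+1}),$$
where $z$ ranges over probability vectors.

We have $-F_0(0)\le2\sqrt k/\eta_0=120k$. For $N\ge1$ we have $F_{N-1}(L^N)\le L^N_\star$, because $h(e_\star)=0$. For $1\le n<N$, evaluating both objectives at $y^n$ gives
$$F_{n-1}(L^n)-F_n(L^n)\le2h(y^n)\big(\eta_n^{-1}-\eta_{n-1}^{-1}\big)\le2\eta_nY_n .$$
Telescoping yields
$$\sum_{n<N}\langle y^n-e_\star,c^n\rangle\le120k+\sum_{n<N}(S_n+2\eta_nY_n). \tag{3}$$

**Step 2: stability.** Fix a signal and drop the index $n$. The minimizer $y$ lies in the interior of the simplex. Its first-order condition shows that, for every real $\beta$,
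$$S=\max_z\sum_i\Big[(y_i-z_i)(c_i-\beta)-\frac{(\sqrt{z_i}-\sqrt{y_i})^2}{\eta\sqrt{y_i}}\Big].$$
Write $d_i=c_i-\beta$ and $\sqrt{z_i}=\sqrt{y_i}(1+t_i)$. The $i$-th summand becomes
$$-2y_id_it_i-\big(y_id_i+\sqrt{y_i}/\eta\big)t_i^2 .$$
If $\eta\sqrt{y_i}\,|d_i|\le1/2$, its maximum over real $t_i$ is
$$\frac{\eta y_i^{3/2}d_i^2}{1+\eta\sqrt{y_i}\,d_i}\le2\eta y_i^{3/2}d_i^2 .$$

Choose $\beta=0$ if $I\ne\star$, and $\beta=\sigma$ if $I=\star$. In both cases $|d_I|\le1/x_I$ and $|d_i|\le1$ for $i\ne I$, so the required condition follows from (2) and $\eta\le1/60$. Using (2) again, together with $(1-x_\star)^2\le A$, we get
$$S\le\frac{4\eta}{\sqrt{x_I}}\quad\text{if }I\neq\star,\qquad\qquad S\le\frac{4\eta A}{\sqrt{x_\star}}+2\eta Y\quad\text{if }I=\star .$$

**Step 3: expectations.** A call produces a signal with action $i$ with probability $x_i\mu_i$. A call without a signal contributes nothing to (3). The conditional expected contribution of a call to the right side of (3) is therefore at most
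$$4\eta\sum_{i\ne\star}\sqrt{x_i}\,\mu_i+4\eta A\mu_\star+4\eta Y\bar\mu .$$
We have $\mu_i\le\mu_\star+\Delta_i$ and $\mu_\star\le\bar\mu+g$. Also $\eta\sqrt{x_i}\le x_i/18$ for every $i$, by (2). Hence this contribution is at most
$$\tfrac29g+8\eta A(\bar\mu+g)+(5\eta A+80k\eta^2)\bar\mu\ \le\ \tfrac12g+(13\eta A+80k\eta^2)\bar\mu .$$

Now consider the conditional expected contribution to the left side of (3). For $\sigma=+1$, it equals
$$\sum_{i:\,x_i>0}y_i\mu_i-\mu_\star\mathbf 1[x_\star>0]\ \ge\ W\bar\mu-\mu_\star .$$
For $\sigma=-1$, all $x_i$ are positive and it equals $\mu_\star-\langle y,\mu\rangle\ge\mu_\star-W\bar\mu$. In both cases it is at least $g-400k\eta^2\bar\mu$.

Taking expectations in (3) and rearranging gives
$$G\le240k+\mathbb E\sum_{\text{calls}}\big(26\eta A+960k\eta^2\big)\bar\mu. \tag{4}$$

**Step 4: the two bounds.** Since $\bar\mu$ is the conditional probability of a signal, every function $\varphi$ of the counter $n$ satisfies
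$$\mathbb E\sum_{\text{calls}}\varphi(n)\,\bar\mu=\mathbb E\sum_{n<N}\varphi(n).$$
The factor in parentheses in (4) is at most $42\eta\sqrt k$, and $\sum_{n<N}\eta_n\le2\sqrt N$. Jensen's inequality now gives $G\le240k+84\sqrt{k\,\mathbb EN}$.

For the second bound, the AM–GM inequality and $\bar\mu\le1$ give
$$26\eta\sqrt{x_i}\,\bar\mu\le\frac{x_i\delta_i}2+\frac{338\,\eta^2\bar\mu}{\delta_i}.$$
We have $\sum_{i\ne\star}x_i\delta_i\le g$ and $\sum_{n<N}\eta_n^2\le\ln(1+T)$. Substituting into (4) and rearranging yields
$$G\le480k+\Big(1920k+676\sum_{i\ne\star}\frac1{\delta_i}\Big)\ln(1+T).$$
The claim follows because $k\le2\sum_{i\neq\star}1/\delta_i$. ∎
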